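# Minimal Representation of Time-Invariant Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many linear equalities and inequalities, imposed in every period of a doubly infinite horizon, determine a convex set $S$ of bounded sequences. For every nonempty set of this kind, we characterize the systems that describe it with the fewest constraints. The explicit and implicit equalities must be independent, and no other inequality may be redundant on the time-invariant linear manifold generated by $S$. This is a corrected form, for bounded sequences, of a conjecture of ten Dam. If the constraints must also exclude all unbounded sequences, we determine exactly how many more are needed, provided that $S$ is bounded and has a strictly feasible steady state. For rational data, implicit equalities can be identified in polynomial time. In contrast, no algorithm always finds a representation whose size is bounded by a function of the minimal size.

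**Key Words.** Minimal representation, linear difference inequalities, infinite horizon, redundancy, implicit equalities, undecidability.

## 1. Introduction

Telgen (Ref. 1) proved that a finite linear system has the fewest possible constraints exactly when it has neither redundant constraints nor implicit equalities. A model can therefore be shortened by local steps, in any order, until nothing shorter exists. Methods for removing redundancy rest on this fact (Refs. 2–3).

Many linear models consist of a few constraints repeated in every period. Their natural size is the number of constraints per period. Ten Dam (Ref. 4) conjectured that the theorem of Ref. 1 remains true for such models, taken as homogeneous systems on doubly infinite sequences. Borisevich (Ref. 5) recently gave a counterexample. This leaves the question of which systems are minimal, and whether they can be reached by deleting constraints.

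Let $\Lambda$ be the ring of real Laurent polynomials in $z$. It acts on sequences by $(zx)(t)=x(t+1)$. Let $X$ be the space of bounded sequences $x:\mathbb Z\to R^n$. We study the system

$$Ax=a,\qquad Bx\le b,\tag{1}$$

where

$$A\in\Lambda^{m_a\times n},\quad B\in\Lambda^{m_b\times n},\quad a\in R^{m_a},\quad b\in R^{m_b}.$$

Each row must hold at every time and counts as one constraint. We call (1) a *representation* of

$$S=\{x\in X\mid Ax=a,\ Bx\le b\},$$

and we assume that $S\ne\emptyset$. Every element of $S$ is a bounded sequence, but $S$ itself may be unbounded. A constant solution is a *steady state*. It is *strictly feasible* if it satisfies all inequalities strictly.

Counting facets, as in Ref. 1, does not suffice here. For example, the system

$$5x(t+2)-6x(t+1)+5x(t)=0,\qquad x(t)\le1$$

describes the oscillations of amplitude at most one with a fixed frequency that is incommensurable with $\pi$. This set is a disk, and it has no facets.

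Sections 2 and 3 treat redundancy and implicit equalities. Section 4 contains the main theorem, which characterizes minimal representations without any constraint qualification. It shows that, once all valid equalities are explicit, deleting redundant inequalities in any order gives a minimal representation.

In Section 5, we drop the convention that solutions are bounded. For bounded $S$ with a strictly feasible steady state, we again obtain the exact minimum. In Section 6, we use the main theorem to show that minimal representations can be neither computed nor approximated. Section 7 discusses earlier work and the limits of the theory.

## 2. Redundancy

We start with a normalization. If $x\in S$, the averages $N^{-1}\sum_{\tau=1}^N z^\tau x$ have a pointwise convergent subsequence, and its limit is a steady state. Hence the polyhedron of steady states

$$S^0=\{c\in R^n\mid A(1)c=a,\ B(1)c\le b\}$$

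is nonempty. We move the origin to a relative interior point of $S^0$, using the same point for all representations of $S$. After scaling the rows, we have

$$a=0,\qquad b_i\in\{0,1\}.$$

Inequality $i$ is called *tight* if $b_i=0$ and *loose* if $b_i=1$. The tight inequalities are those that hold with equality on all of $S^0$. We write

$$u_i(x)=b_i-B_ix$$

for the slack sequence, and $u_i(x,t)$ for its value at time $t$.

A small multiple of any bounded sequence satisfies all loose inequalities. Therefore,

$$T:=\bigcup_{\lambda>0}\lambda S=\{x\in X\mid Ax=0,\ B_ix\le0\text{ for all tight } i\}.\tag{2}$$

The cone $T$ depends only on $S$. All tight slacks vanish on $T\cap(-T)$.

Next, put

$$M=\{p\in\Lambda^{1\times n}\mid px=0,\ \forall x\in S\},\qquad L=\{x\in X\mid px=0,\ \forall p\in M\}.$$

Thus, $L$ is the smallest set containing $S$ that can be described by time-invariant equalities. Since $\Lambda$ is a principal ideal domain, $M$ has a basis. Let $r$ be the number of its elements. Rank and linear independence of rows are understood over $\Lambda$.

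A matrix invertible over $\Lambda$ defines a change of variables that preserves boundedness and finiteness of support. By the Smith normal form, we can choose variables in which $M$ is generated by the equations

$$p_lx_l=0,\qquad l=1,\dots,r,\qquad 0\ne p_l\in\Lambda.\tag{3}$$

We then write $x=(h,y)$, where $h$ consists of the first $r$ components. The bounded solutions $h$ of (3) form a finite-dimensional space $H$. Their components are combinations of sequences $\lambda^t$ with $|\lambda|=1$. The set $L$ consists of all $(h,y)$ with $h\in H$ and $y$ bounded. We put

$$L_0=\{(0,y)\mid y\text{ has finite support}\}.$$

**Definition 2.1.** A constraint is *redundant* if its removal from (1) leaves $S$ unchanged. An inequality is *redundant on $L$* if it holds for every $x\in L$ that satisfies the other inequalities.

The two notions agree for inequalities when the equalities of (1) describe $L$. In general, they differ.

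**Example 2.1.** Consider

$$(z+1)x_1=0,\qquad (z-1)x_2\ge x_1,\qquad (z-1)x_2\ge-x_1.$$

No constraint is redundant, and neither inequality holds with equality throughout $S$. However, $|x_1|$ is constant and $x_2$ is bounded, so $x_1=0$. The two constraints $x_1=0$ and $(z-1)x_2\ge0$ describe the same set.

## 3. Implicit Equalities

**Definition 3.1.** Inequality $i$ is an *implicit equality* if $u_i(x)=0$ for all $x\in S$. Otherwise, it is *proper*.

Implicit equalities are tight. The converse fails: the inequality $x(t+1)\ge x(t)$ is both tight and proper. We need four lemmas.

**Lemma 3.1.** *(Interior Point Lemma.)* There is an $x\in S$ such that $u_i(x,t)>0$ for all proper $i$ and all $t$.

**Proof.** For each proper $i$, choose a solution with nonzero slack $u_i$. Take a convex combination, with positive weights, of all shifts of these solutions. The series converges uniformly, and its sum has the required property. □

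**Lemma 3.2.** The rows of the explicit and implicit equalities together have rank $r$.

**Proof.** These rows belong to $M$. If their rank is less than $r$, they annihilate a column in $\Lambda^n$ that is not annihilated by $M$. Applying this column to a unit impulse gives a finitely supported sequence $w\notin L$ that is annihilated by these rows. Take $x$ from Lemma 3.1. Adding $\varepsilon w$ changes only finitely many slack values, all of them positive. Hence $x+\varepsilon w\in S$ for small $\varepsilon>0$, which contradicts $S\subset L$. □

**Lemma 3.3.** If inequality $i$ is tight and $x\in T$, then $\sum_tu_i(x,t)<\infty$.

**Proof.** The row $B_i(1)$ vanishes on all constant elements of $T$. By (2) and Farkas' lemma, there are a real row $\mu$ and numbers $\eta_l\ge0$ such that

$$B_i(1)+\sum_{l\text{ tight}}\eta_lB_l(1)+\mu A(1)=0.$$

Thus, $B_i+\sum\eta_lB_l+\mu A=(z-1)g$ for a row $g$ over $\Lambda$, and

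$$0\le u_i(x)\le u_i(x)+\sum\eta_lu_l(x)=-(z-1)gx.$$

Partial sums of the right-hand side telescope, and $gx$ is bounded. □

**Lemma 3.4.**

(i) For each $x\in T$, there is an $\tilde x\in T\cap(-T)$ that agrees with $x$ in every component $x_l$ annihilated by a nonzero element of $\Lambda$. This holds in any choice of variables.

(ii) In the variables (3), every element of $L$ is the sum of an element of $T\cap(-T)$ and a bounded sequence $(0,y)$.

**Proof.** (i) The components in question are combinations of finitely many sequences $\lambda^t$ with $|\lambda|=1$. By Dirichlet's approximation theorem, there are integers $\tau_k\to\infty$ with $\lambda^{\tau_k}\to1$ for all these $\lambda$. Let $\tilde x$ be the pointwise limit of a subsequence of $z^{\tau_k}x$. It has the required components and satisfies $A\tilde x=0$. By Lemma 3.3, its tight slacks vanish. Hence $\pm\tilde x\in T$.

(ii) Let $H_0$ be the set of $h$-parts of elements of $T\cap(-T)$. It is a shift-invariant subspace of $H$. By (i), it contains the $h$-part of every element of $S$.

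Suppose that $H_0\ne H$, and take a nonzero linear functional on $H$ that vanishes on $H_0$. Since $H$ is finite-dimensional, the functional has the form $h\mapsto(ph)(0)$ for a row $p$ over $\Lambda$. Shift invariance gives $ph=0$ on $H_0$, so $(p,0)\in M$. But this row does not annihilate $L$, a contradiction. □

The lemmas yield a method for finding all implicit equalities. Polynomials are given by their full lists of coefficients.

**Theorem 3.1.** For rational data, the implicit equalities of (1) can be identified in polynomial time.

**Proof.** The tight inequalities are found by linear programming on $S^0$. We maintain a set $J$ of known implicit equalities, initially empty.

Let the columns of $N$ be a basis, over $\Lambda$, of the common kernel of $A$ and the rows $B_j$, $j\in J$. Such a basis can be computed in polynomial time from a Hermite form (Ref. 6). Let $F$ have the rows $F_i=-B_iN$, $i$ tight, and let $\dot F=dF/dz$. Consider the finite system

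$$F(1)\alpha=0,\qquad s=\dot F(1)\alpha+F(1)\beta\ge0\tag{4}$$

in real vectors $\alpha,\beta$. If some tight $i\notin J$ has $s_i=0$ in every solution of (4), add it to $J$ and repeat. Otherwise, stop. There are at most $m_b+1$ rounds.

We first show that every added inequality is an implicit equality. Let $x\in T$. Apply Lemma 3.4(i) in variables that put the rows of $A$ and $B_j$, $j\in J$, into Smith form. This gives $x-\tilde x=Ny$ with $y$ bounded. The vector of tight slacks of $x$ is then $Fy$.

Fix a smooth, compactly supported function $\chi$ with $\chi(0)=1$, and put

$$\langle v\rangle_\varepsilon=\sum_t\chi(\varepsilon t)v(t).$$

For bounded $v$, summation by parts gives

$$\langle(z-1)v\rangle_\varepsilon=O(1),\qquad\langle(z-1)^2v\rangle_\varepsilon=O(\varepsilon).$$

Let $\alpha$ be a limit point of $\langle(z-1)y\rangle_\varepsilon$ as $\varepsilon\to0$. We use the expansion

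$$F=F(1)+\dot F(1)(z-1)+(z-1)^2G,$$

with $G$ over $\Lambda$. Since $Fy$ is summable, $\langle(z-1)Fy\rangle_\varepsilon\to0$, and so $F(1)\alpha=0$. The limit of $\langle Fy\rangle_\varepsilon$ shows that $\sum_t(Fy)(t)-\dot F(1)\alpha$ lies in the range of $F(1)$, which is closed. Thus, (4) has a solution with $s_i=\sum_tu_i(x,t)$ for all tight $i$. If (4) forces $s_i=0$, then $u_i(x)=0$.

When the procedure stops, (4) has a solution with $s_i>0$ for all tight $i\notin J$. Put

$$\omega(t)=e^{-\varepsilon|t|},\qquad y(t)=\alpha\sum_{\tau<t}\omega(\tau)+\beta\omega(t).$$

Then $y$ is bounded and $F_iy=g_i\omega$, where

$$g_i=F_i\alpha/(z-1)+F_i\beta\in\Lambda,\qquad g_i(1)=s_i.$$

As $\varepsilon\to0$, the ratio $(g_i\omega)(t)/\omega(t)$ tends to $s_i$ uniformly in $t$. For small $\varepsilon$, therefore, $Ny$ lies in $T$ and has positive slack for every tight $i\notin J$. These inequalities are proper. □

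## 4. Minimal Representation

**Definition 4.1.** A representation of $S$ is *minimal* if no representation of $S$ has fewer constraints. Its number of constraints is denoted by $m^*(S)$.

A competing representation may link any finite number of periods. In the next two lemmas, primes refer to an arbitrary second representation of $S$. We show that every inequality of (1) that is not redundant on $L$ has a *partner* in the second system.

**Lemma 4.1.** Let inequality $k$ be tight and not redundant on $L$. Then there are a tight proper inequality $j$ of the second system, a number $\gamma>0$, and an integer $\tau$ such that

$$B_kx=\gamma z^\tau B'_jx,\qquad\forall x\in L.\tag{5}$$

**Proof.** Let $E$ and $E'$ index the tight proper inequalities of the two systems. Implicit equalities hold throughout $L$. Hence $k\in E$, and

$$T=\{x\in L\mid u_i(x)\ge0,\ i\in E\}=\{x\in L\mid u'_j(x)\ge0,\ j\in E'\}.$$

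All slacks appearing here are linear in $x$. After shifting and scaling, the hypothesis gives $w\in L$ with

$$u_k(w,0)=-1,\qquad u_i(w)\ge0,\quad i\in E\setminus\{k\}.$$

By Lemma 3.4(ii), we may assume that $w=(0,y)$.

We first confine the violation to finitely many periods. Lemma 3.1 gives $x^0\in T$ whose slacks at time zero are at least one, for all inequalities in $E$ and $E'$. For $0<\varepsilon\le1$, put

$$v=\sum_\tau e^{-\varepsilon|\tau|}z^\tau x^0\in T.$$

By Lemma 3.3, there is a constant $C_1$, independent of $\varepsilon$, such that

$$e^{-\varepsilon|t|}\le u_i(v,t)\le C_1,\qquad i\in E.\tag{6}$$

The lower bound holds for $E'$ as well.

Let $\chi(t)=\max\{0,1-\varepsilon|t|\}$ and $\bar w(t)=\chi(t)w(t)$. Then $\bar w\in L_0$. Each row involves finitely many periods, and $w$ is bounded. Therefore, $u_i(\bar w,t)-\chi(t)u_i(w,t)$ is $O(\varepsilon)$, and it vanishes unless $|t|\le1/\varepsilon+O(1)$. This gives

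$$|u_i(\bar w,t)-\chi(t)u_i(w,t)|\le C_2\,\varepsilon e^{-\varepsilon|t|},\qquad i\in E,\tag{7}$$

with $C_2>0$ independent of $\varepsilon$. Put $\bar v=2C_2\varepsilon v$. From (6) and (7),

$$u_i(\bar v+\bar w,t)>0,\qquad i\in E\setminus\{k\},\quad t\in\mathbb Z,$$

$$u_k(\bar v+\bar w,0)\le-1+C_2\varepsilon+2C_1C_2\varepsilon.$$

Fix $\varepsilon$ so that the last expression is negative.

All slack values in $E$ and $E'$ are positive at $\bar v$. Only finitely many of them vary along the segment from $\bar v$ to $\bar v+\bar w$. Let $x^*$ be the last point of this segment in $T$. At $x^*$, the slack $u_k$ vanishes on a finite nonempty set $Z$ of times, and the other slacks in $E$ are positive. The slack values $u'_j(x^*,t)$, $j\in E'$, vanish on a finite set $Z'$ of pairs $(j,t)$.

The directions $d\in L_0$ with $x^*+\delta d\in T$ for small $\delta>0$ now have two descriptions:

$$\{d\in L_0\mid u_k(d,t)\ge0,\ t\in Z\}=\{d\in L_0\mid u'_j(d,t)\ge0,\ (j,t)\in Z'\}.$$

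The direction $-\bar w$ satisfies all these inequalities strictly. Factoring out their common kernel leaves a full-dimensional polyhedral cone in a finite-dimensional space. This cone has a facet, which must be defined by an inequality from each description. Thus,

$$u_k(d,t)=\gamma u'_j(d,t'),\qquad\forall d\in L_0,$$

for some $t,t',j$ and $\gamma>0$.

Shift invariance gives (5) on $L_0$. Since the rows involve finitely many periods, (5) holds for all bounded sequences $(0,y)$. Both sides of (5) vanish on $T\cap(-T)$. Lemma 3.4(ii) completes the proof. □

For loose inequalities, the disk of Section 1 shows that there may be no facet to compare. We compare instead the peak values

$$P_i(x)=\sup_t(B_ix)(t),\qquad P'_j(x)=\sup_t(B'_jx)(t).$$

Each such function $P$ is sublinear, shift-invariant, and Lipschitz in the supremum norm. The peaks of two sequences can be aligned by a shift, so

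$$\sup_\tau P(w+z^\tau x)=P(w)+P(x).\tag{8}$$

**Lemma 4.2.** Let inequality $k$ be loose and not redundant on $L$. Then the second system has a loose inequality $j$ such that $P_k=P'_j$ on $T$.

**Proof.** All indices in this proof refer to loose inequalities. A point $x\in T$ lies in $S$ exactly when all $P_i(x)\le1$, and likewise for the second system. By homogeneity,

$$\max\{0,\max_iP_i(x)\}=\max\{0,\max_jP'_j(x)\},\qquad x\in T.\tag{9}$$

The hypothesis gives $w\in T$ with

$$P_k(w)>1\ge P_i(w),\qquad i\ne k.$$

By (9), the set $J=\{j\mid P'_j(w)=P_k(w)\}$ is nonempty, and $P'_j(w)<P_k(w)$ for $j\notin J$.

Fix $x\in T$. For sufficiently small $\varepsilon>0$, equation (9) gives

$$P_k(w+\varepsilon z^\tau x)=\max_{j\in J}P'_j(w+\varepsilon z^\tau x)$$

for all $\tau$ at once. Taking the supremum over $\tau$ and using (8), we obtain

$$P_k(x)=\max_{j\in J}P'_j(x),\qquad x\in T.\tag{10}$$

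Suppose that no single $P'_j$ equals $P_k$ on $T$. Then there are $\delta>0$ and points $x^j\in T$ with

$$P'_j(x^j)\le P_k(x^j)-\delta,\qquad j\in J.$$

By (8), some sum $\bar x$ of shifts of these points satisfies

$$P_k(\bar x)>\sum_{l\in J}P_k(x^l)-\delta.$$

On the other hand, sublinearity and (10) give

$$P'_j(\bar x)\le\sum_{l\in J}P'_j(x^l)\le\sum_{l\in J}P_k(x^l)-\delta,\qquad j\in J.$$

This contradicts (10). □

We can now prove the main result.

**Theorem 4.1.** *(Minimal Representation Theorem.)* The system (1) is a minimal representation of $S$ if and only if:

(i) the rows of its explicit and implicit equalities are linearly independent;

(ii) none of its proper inequalities is redundant on $L$.

All minimal representations have the same number $f$ of proper inequalities, and $m^*(S)=r+f$. The proper inequalities of any two of them can be matched as partners in the sense of Lemmas 4.1 and 4.2.

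**Proof.** Call a representation *reduced* if its equalities form a basis of $M$ and none of its inequalities is redundant. A reduced representation is obtained from any representation by replacing the equalities with a basis of $M$ and then deleting redundant inequalities one at a time.

Take a reduced representation with $f$ inequalities. All of them are proper. By Lemmas 4.1 and 4.2, each has a proper partner in any other representation.

Two of them cannot share a partner. If both are tight, they would have the same solutions in $L$. If both are loose, they would have the same solutions in $T$. In either case, one of them would be redundant.

Hence every representation has at least $f$ proper inequalities. In particular, all reduced representations have the same number $f$. By Lemma 3.2, every representation also has at least $r$ explicit and implicit equalities. A reduced representation attains both bounds, so $m^*(S)=r+f$.

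*If Part.* By (i) and Lemma 3.2, there are exactly $r$ explicit and implicit equalities. By (ii), the proper inequalities and a basis of $M$ form a reduced representation. There are therefore exactly $f$ proper inequalities.

*Only If Part.* If (i) fails, there are more than $r$ explicit and implicit equalities. If (ii) fails, a reduced representation can be formed from a strict subset of the proper inequalities, so there are more than $f$ of these. Either way, the total exceeds $r+f$.

Finally, the partner map between two minimal representations is an injection between sets of size $f$, hence a bijection. □

The proof also shows that the order of the deletions does not affect the final size. With a strictly feasible steady state, the criterion takes the same form as in the finite case.

**Corollary 4.1.** Suppose that (1) has a strictly feasible steady state. Then it is minimal if and only if the rows of $A$ are linearly independent and no inequality is redundant.

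**Proof.** All inequalities are loose. By (2), $T=L=\{x\in X\mid Ax=0\}$. Apply Theorem 4.1. □

## 5. Excluding Unbounded Sequences

Call a system an *unrestricted representation* of $S$ if $S$ is its solution set among all sequences $\mathbb Z\to R^n$. Such a system may contain inequalities whose only purpose is to exclude unbounded solutions. For these, deletion does not lead to a minimum.

**Example 5.1.** Let $n=1$, $p=(z+2)(z+3)\cdots(z+k+1)$, and

$$S=\{x\in X\mid-1\le px\le1\}.$$

This set is bounded, because $p$ has no zero on the unit circle. Every solution of $-1\le px\le1$ is an element of $S$ plus a sum $\sum_jc_j(-j)^t$. For large $C$, the inequality

$$[p/(z+j)]\,x\le C$$

is equivalent, on these solutions, to $c_j=0$. Adding it for each $j$ gives an unrestricted representation with $k+2$ inequalities. None is removable, and none is an implicit equality. Yet the three inequalities $-1\le px\le1$ and $x\le C$ suffice, since the dominant term of a nonzero sum $\sum_jc_j(-j)^t$ alternates in sign.

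For the rest of this section, $S$ is bounded in the supremum norm and has a representation with a strictly feasible steady state. Then $T=L$, and all proper inequalities of any representation are loose.

Let (1) be reduced, in the variables $x=(h,y)$ of (3). Put $d=n-r$, and let $F$ be the $f\times d$ submatrix of $B$ that acts on $y$. For complex $\lambda\ne0$, define

$$k(\lambda)=d-\operatorname{rank}F(\lambda).$$

The matrix $F$ has rank $d$ over $\Lambda$, because $S$ contains no line. Hence $k(\lambda)=0$ for all but finitely many $\lambda$. Put

$$\kappa=\max\Big\{\max_{\lambda\ne0}k(\lambda),\ \ 1+\max_{\rho>0}k(\rho)\Big\}.$$

**Lemma 5.1.** If inequality $j$ of another representation is a partner of inequality $i$, then its part acting on $y$ is $F'_j=z^\tau F_i$ for some $\tau$.

**Proof.** We have $P_i=P'_j$ on $L_0$. If this function is zero on $L_0$, both rows are zero. Otherwise, choose a point of $L_0$ where it is positive. At that point, both suprema are attained on finite sets of times, say $Z$ and $Z'$. Directional derivatives give

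$$\max_{t\in Z}(F_iy)(t)=\max_{t\in Z'}(F'_jy)(t)$$

for all finitely supported $y$. The two finite sets of linear functionals therefore have the same convex hull, and so they have a vertex in common. □

**Theorem 5.1.** Let $S$ be bounded and have a representation with a strictly feasible steady state. The least number of constraints in an unrestricted representation of $S$ is $r+f$ if the reduced system (1) has no unbounded solution. Otherwise, it is $r+f+\kappa$.

**Proof.** The bounded solutions of $p_lx_l=0$ are annihilated by the product of the distinct factors $z-\lambda$ of $p_l$ with $|\lambda|=1$. Since (3) generates all of $M$, $p_l$ divides this product. Hence every solution $h$ of (3) is bounded.

An unrestricted representation is also a representation, so the first assertion follows from Theorem 4.1. Assume now that (1) has an unbounded solution $(h,\bar y)$. Then $\bar y$ is unbounded, and $F\bar y$ is bounded above.

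*Lower Bound.* An unrestricted representation contains at least $r$ explicit and implicit equalities. Their rows lie in $M$ and do not involve $y$. It also contains $f$ partners, which are described by Lemma 5.1. Let $e$ be the number of its other proper inequalities, and let $G$ be their part acting on $y$.

If $e=0$, a small positive multiple of $(0,\bar y)$ is an unbounded solution. Hence $e\ge1$. Moreover, since $S$ is bounded, every real sequence $y$ satisfies

$$Fy\le0,\quad Gy\le0\quad\Longrightarrow\quad y=0.\tag{11}$$

If $e<k(\lambda)$, some complex vector $v\ne0$ has $F(\lambda)v=0$ and $G(\lambda)v=0$. The real or imaginary part of $\lambda^tv$ then contradicts (11).

If $1\le e\le k(\rho)$ for some $\rho>0$, the restriction of $G(\rho)$ to the real kernel of $F(\rho)$ is either noninjective or surjective. In both cases, this kernel contains a vector $v\ne0$ with $G(\rho)v\le0$. Then $\rho^tv$ contradicts (11). Thus, $e\ge\kappa$.

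*Upper Bound.* By interpolation at the finitely many points where $k(\lambda)>0$, with conjugate values at conjugate points, choose rows $G_0,\dots,G_{\kappa-1}$ over $\Lambda$ with two properties:

- the matrix $C$ formed by $F,G_1,\dots,G_{\kappa-1}$ has rank $d$ at every $\rho>0$;
- $C$ and $G_0$ together have rank $d$ at every $\lambda\ne0$.

The Laurent polynomial $q=\det(C^TC)$ is positive on $(0,\infty)$, and the adjugate formula gives

$$qG_0=\sum_lg_lC_l,\qquad g_l\in\Lambda.$$

By Pólya's theorem (Ref. 7), a Laurent polynomial that is positive on $(0,\infty)$ has nonnegative coefficients after multiplication by a large power of $1+z$. Multiplying the identity by such a power, we may assume this of $q$.

Let $g$ be a large multiple of $\sum_{|j|\le J}z^j$, with $J$ large. Then each $qg-g_l$ is nonzero and has nonnegative coefficients. Put $G_\kappa=G_0-g\sum_lC_l$, so that

$$qG_\kappa+\sum_l(qg-g_l)C_l=0.\tag{12}$$

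Append to (1) upper bounds on $G_1y,\dots,G_\kappa y$, large enough to hold on $S$. For any solution of the enlarged system, the sequences $C_ly$ and $G_\kappa y$ are bounded above. By (12), a nonnegative combination of their shifts vanishes, and each sequence occurs in it. They are therefore bounded below as well.

The matrix formed by $C$ and $G_\kappa$ has rank $d$ at every $\lambda\ne0$. By the Smith normal form, it has a left inverse over $\Lambda$. Hence $y$ is bounded, and the solution lies in $S$. □

## 6. Computability

Theorem 3.1 disposes of implicit equalities efficiently. We now show that the removal of redundant inequalities cannot be carried out by any algorithm, even approximately.

A *transfer machine* has finitely many states and two registers $c,d$ containing nonnegative integers. Each nonhalting state $q$ has two successor states $q^+,q^0$ and two nonnegative integers $\alpha_q,\beta_q$. Its moves are

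$$(q,c,d)\to(q^+,c-1,d+\alpha_q)\quad\text{if }c>0,\qquad(q,0,d)\to(q^0,d+\beta_q,0).$$

**Lemma 6.1.** There are a transfer machine, a nonhalting state $q_*$, and a prime $\pi$ with the following properties.

(i) The set of $\nu\ge1$ for which the run from $(q_*,\nu,0)$ is infinite is not recursively enumerable.

(ii) The inputs $\nu$ and $\pi\nu$ either both halt or both do not.

(iii) No move enters $q_*$, and only moves of the second kind enter a halting state.

**Proof.** There is a fixed program with finitely many counters, using increments and decrements with a zero test, whose halting problem is undecidable (Ref. 8). As in that reference, store the counters as exponents of distinct primes in one integer $\nu$. We need to multiply $\nu$ by a prime $p$, and to divide it by $p$ when possible.

A single state with $q^+=q$, $\alpha_q=p$, $\beta_q=0$ changes the registers from $(\nu,0)$ to $(p\nu,0)$. A cycle of $p$ states, which adds one to $d$ at the end of each round, produces $(\lfloor\nu/p\rfloor,0)$ and records the remainder in the next state. If the remainder is nonzero, a multiplication state with $\beta_q$ equal to the remainder restores $\nu$.

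Let $q_*$ be a new copy of the initial state, and let $\pi$ be an unused prime. □

Fix this machine. Put

$$\Delta=\operatorname{conv}\{(0,0),(1,0),(1,1)\},\qquad e=(1,1),\qquad D=\operatorname{diag}(1/3,1/9).$$

Note that $D\Delta\subset\Delta$. For each state $q$ and time $t$, introduce an affine function $\phi_q(t;\xi,\eta)$ of $(\xi,\eta)\in R^2\times R^2$. Its five coefficients are variables.

The system $\Sigma$ confines all variables to $[-1,1]$. In addition, for every nonhalting $q$ and all vertices $\xi,\eta$ of $\Delta$, it requires

$$2\phi_q(t;D\xi,\eta)\ge\phi_{q^+}(t+1;\xi,D^{\alpha_q}\eta),\tag{13}$$

$$2\phi_q(t;e,\eta)\ge\phi_{q^0}(t+1;D^{\beta_q}\eta,e).\tag{14}$$

These inequalities then hold on all of $\Delta\times\Delta$. With each input $\nu$, we associate the time-invariant inequality

$$I_\nu:\qquad\phi_{q_*}(t;D^\nu e,e)\ge0.$$

The constant functions $\phi_q=1/2$ form a strictly feasible steady state for $\Sigma$ and all $I_\nu$.

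**Lemma 6.2.** If the run on input $\nu$ is infinite, then $\Sigma$ implies $I_\nu$. If it halts, some solution of $\Sigma$ violates $I_\nu$ and satisfies $I_\mu$ for all $\mu\ne\nu$.

**Proof.** Give the configuration $(q,c,d)$ at time $t$ the value $\phi_q(t;D^ce,D^de)$. By (13) and (14), this value is at least half the value of the next configuration at time $t+1$. All values are at least $-5$. Along an infinite run, the first value is therefore at least $-5\cdot2^{-k}$ for every $k$. This proves $I_\nu$.

Suppose that the run starts at time $0$ and halts at time $\theta$. Working backward, we construct affine functions $\psi_q(t)$, $0\le t\le\theta$, such that:

- (13) and (14) hold for $\psi$ without the factor 2, for $0\le t<\theta$;
- the current configuration of the run has value $-1$;
- every state other than the current one has a nonnegative constant function.

At time $\theta$, take $-1$ for the current state and $0$ for the others.

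Split the run into phases, each ending with a move of the second kind. Consider a phase whose last move is made at time $s$. At time $s-c$ of this phase, the first register contains $c$. Assume that $\psi(s+1)$ has been constructed, and let $K\ge1$ bound the absolute values of its functions on $\Delta\times\Delta$. Define

$$g_0(\eta)=\psi_{q^0}(s+1;D^{\beta_q}\eta,e),\qquad g_c(\eta)=g_{c-1}(D^{\alpha_q}\eta),$$

where $q$ is the current state at time $s$ in the first formula, and at time $s-c$ in the second. Then $|g_c|\le K$ on $\Delta$. Also put

$$\ell_c(\xi)=1-2\cdot3^c\xi_1+9^c\xi_2.$$

These functions satisfy

$$\ell_c(D\xi)=\ell_{c-1}(\xi),\qquad\ell_c(D^ke)=(1-3^{c-k})^2,\qquad\ell_c\le9^c\ \text{ on }\Delta\quad(c\ge0).$$

At time $s-c$, give the current state the function

$$6K\ell_c(\xi)+g_c(\eta).$$

Give every other state the constant $K_c$, where

$$K_0=K,\qquad K_c=6K\cdot9^{c-1}+K\quad(c\ge1).$$

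The current configuration has value $-1$, because $\ell_c(D^ce)=0$. All functions at time $s-c+1$ are at most $K_c$ on $\Delta\times\Delta$, so the constraints of the other states hold.

For the current state with $c\ge1$, constraint (13) holds with equality. The left side of (14) is at least

$$6K(3^c-1)^2-K\ge24K\cdot9^{c-1}-K\ge K_c.$$

For $c=0$, constraint (14) holds with equality. Since $\ell_0(D\xi)\ge1/3$ on $\Delta$, the left side of (13) is at least $2K-K=K_0$. This completes the construction.

Set $\phi_q(t)=\delta2^t\psi_q(t)$ for $0\le t\le\theta$, and $\phi_q(t)=0$ for $t>\theta$. For $t<0$, let all $\phi_q(t)$ equal $\delta$ times a nonnegative upper bound for the functions $\psi(0)$ on $\Delta\times\Delta$. For small $\delta>0$, this is a solution of $\Sigma$.

At every time $t\ne0$, the function $\phi_{q_*}(t)$ is a nonnegative constant. At time $0$, with $K$ taken from the first phase,

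$$\phi_{q_*}(0;D^\mu e,e)=\delta\,[\,6K(1-3^{\nu-\mu})^2-1\,].$$

This is negative for $\mu=\nu$. For $\mu\ne\nu$, the square is at least $4/9$, and the expression is positive. □

**Theorem 6.1.** The fixed system $\Sigma$ has the following properties.

(i) The set of rational time-invariant inequalities implied by $\Sigma$ is not recursively enumerable.

(ii) Consider the systems obtained by adding finitely many inequalities $I_\nu$ to $\Sigma$. For no function $\Gamma:\mathbb N\to\mathbb N$ is there an algorithm that converts every such system into an equivalent one with at most $\Gamma(m^*)$ constraints, where $m^*$ is the minimal size.

Both statements also hold for unrestricted representations.

**Proof.** Statement (i) follows from Lemmas 6.1 and 6.2.

For (ii), let $m_0$ be the size of $\Sigma$, and fix $N>\max_{m\le m_0}\Gamma(m)$. Given $\nu$, add to $\Sigma$ the $N$ inequalities

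$$I_\nu,\ I_{\pi\nu},\ \dots,\ I_{\pi^{N-1}\nu}.$$

If the run on $\nu$ is infinite, all of them follow from $\Sigma$. Then $m^*\le m_0$, and the algorithm returns fewer than $N$ constraints.

If the run halts, none of the added inequalities is redundant, by Lemma 6.2. They all survive the deletion of redundant constraints. Corollary 4.1 gives $m^*\ge N$, so the algorithm returns at least $N$ constraints. The size of its output would thus decide the halting problem.

Finally, $\Sigma$ has no unbounded solutions, and every unrestricted representation is a representation. The same argument therefore covers the unrestricted case. □

## 7. Relation with Existing Theory

If $A$ and $B$ are constant, $S$ consists of all bounded sequences in an ordinary polyhedron. Corollary 4.1 then contains the sufficiency part of the theorem of Ref. 1. It adds that constraints linking different periods cannot shorten the description. The plan of matching the inequalities of two systems comes from Ref. 1, and Lemma 4.1 uses the finite theory in its last step. For equalities alone, minimality of a system of full row rank is classical (Ref. 9). The telescoping argument of Lemma 3.3 is familiar from turnpike theory (Ref. 10).

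Ten Dam's conjecture, as quoted in Ref. 5, concerns homogeneous systems on unrestricted sequences. It asserts that minimality is equivalent to the absence of redundancy and implicit equalities, and that the numbers of equalities and inequalities are unique. Borisevich observed that

$$x\ge0,\qquad(z-1)^2x\le0$$

is minimal although its second row is an implicit equality, and that the two numbers are not unique. Theorem 4.1 accounts for this example. In finite systems, implicit equalities always create a linear dependence, while over $\Lambda$ they need not. The invariants are $r$ and $f$, with explicit and implicit equalities counted together.

On unrestricted sequences, the sufficiency part of the conjecture fails by an arbitrarily large factor. This follows from Example 5.1, made homogeneous by an extra variable that is required to be constant.

Theorem 5.1 gives the minimum for unrestricted sequences under its stated hypotheses. The separate roles of complex and positive real numbers there resemble Brammer's conditions for controllability with positive inputs (Ref. 11). We have no corresponding formula for unbounded solution sets, such as ten Dam's cones, where further savings occur. For instance, given $(z-1)x_1=0$ and $(z-2)x_2=0$, the single inequality $x_1+x_2\ge0$ is equivalent to $x_1\ge0$ and $x_2\ge0$.

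Theorem 4.1 does not extend to two time indices. Consider bounded arrays $x_1,\dots,x_k$ on $\mathbb Z^2$ with

$$x_j(s+1,t+j)=x_j(s,t),\qquad x_j(s,t+k!)-x_j(s,t)\ge0.$$

The equalities are independent and imply all valid equalities, and no inequality is redundant. Yet the sum of the $k$ inequalities implies each of them. Indeed, averaging the sum in the direction $(1,j)$ leaves the $j$th term unchanged, while the other terms telescope.

Ten Dam and Nieuwenhuis (Ref. 12) asked whether every implied inequality is a nonnegative combination of finitely many shifted constraints. Ref. 5 shows that this is false. By Theorem 6.1(i), no other kind of finite, mechanically checkable certificate can take its place, even for one fixed system with a strictly feasible steady state. In contrast, feasibility over the reals on a one-sided infinite horizon is decidable (Ref. 13). Placing counter machine configurations on a parabola, so that convex constraints can distinguish them, is an idea also used by Monniaux (Ref. 14) in the study of polyhedral invariants.
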